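# Tikhonov Regularized Estimation of Structural Quantile Effects: Normality at Sharp Exponents and Uniform Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the distribution theory of the Tikhonov regularized instrumental variable estimator of a structural quantile function. We assume a smooth density, global identification, an injective derivative, and a source condition with exponent 1/2. With a suitable bandwidth and a regularization parameter of order $T^{-1/2}$, the estimator is asymptotically normal and correctly centered at points where its variance is not too small. No polynomial link between the penalty and the operator is needed, and the plug-in variance estimator is consistent. Under further rate conditions, which allow geometric ill-posedness with a penalty of finite order, bootstrap bands have exact asymptotic coverage jointly in the regressor and the quantile level. A counterexample shows that the bias-centered normal limit can fail if the source exponent is lowered or the regularization parameter decays at a faster power.

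**Keywords:** Quantile regression, instrumental variable, nonlinear ill-posed problem, Bahadur representation, uniform confidence band.

## 1. Introduction

Let $Y=g(X,U)$, where $g$ is strictly increasing in $U$, the regressor $X\in[0,1]$ may be endogenous, and $U$ is uniform and independent of an instrument $Z\in\mathbb R^d$ (Chernozhukov and Hansen (2005)). The structural quantile function $\varphi_0=g(\cdot,\tau)$ solves the nonlinear ill-posed equation

$$P[Y\le\varphi_0(X)\mid Z=z]=\tau,\qquad z\in\mathcal Z:=[0,1]^d. \tag{1.1}$$

Gagliardini and Scaillet (GS, 2012, Proposition 3) proved pointwise asymptotic normality of the quantile Tikhonov regularized (Q-TiR) estimator of $\varphi_0$. To control the nonlinearity, they require the penalty to dominate the ill-posedness at a polynomial rate, described by an exponent $a\in(0,1/2)$. In their example with geometric ill-posedness, this takes a penalty of infinite order. Their tuning conditions force a source exponent $\delta>1/2+a$ and a regularization parameter $\lambda$ much larger than $T^{-1/2}$. They also assume a unique population stationary point, a small source norm, and regular eigenfunctions.

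We show that normality does not need these restrictions, and we pass from pointwise to uniform inference. We keep smoothness of the density, global identification and injectivity, and we assume only $\delta=1/2$.

1. *Normality.* For $\lambda\asymp T^{-1/2}$ and a suitable bandwidth, the estimator is asymptotically normal with negligible bias at typical points that satisfy a variance lower bound (Proposition 2). This choice involves no unknown exponent. The proposition also covers larger $\lambda$, under hypotheses implied by those of GS. Standard errors need no model for the spectrum (Proposition 3).
2. *Bands.* With slight undersmoothing and further rate conditions, a multiplier bootstrap gives asymptotically exact bands for $(x,\tau)\mapsto g(x,\tau)$ (Proposition 4).
3. *Sharpness.* In a smooth design satisfying (1.1) at the median, and for slowly shrinking bandwidths, the bias-centered normal limit fails for $\lambda=T^{-\gamma}$, $0<\gamma<1$, whenever $\gamma>1/2$ or $\delta<1/2$ (Proposition 5).

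Convergence rates for (1.1) are due to Horowitz and Lee (2007) and Chen and Pouzo (2012). The closest later work on inference is Chen and Pouzo (2015). They treat functionals of sieve estimators with a negligible penalty under local quadratic approximation conditions, and their results and ours are not nested. Kankanala (2025) proves a quasi-Bayes Bernstein–von Mises theorem under a condition on the linearization remainder, for which he invokes a tangential cone condition in the severely ill-posed case. We bound the remainder directly, and Section 5 gives a design that we cover in which the cone condition fails.

Uniform bands are available for the linear mean restriction (Horowitz and Lee (2012), Chen and Christensen (2018), Babii (2020), Chen, Christensen, and Kankanala (2025), Lob, Singh, and Vijaykumar (2025)) and for exogenous quantile regression (Belloni et al. (2019)). We know of no earlier band in $(x,\tau)$ for the ill-posed model (1.1).

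Several tools are borrowed. The source condition argument in our localization step comes from Engl, Kunisch, and Neubauer (1989). Ito and Jin (2011) showed that a second-order condition can replace smallness of the source norm. Our compactness argument is Ehrling's lemma. Bahadur representations in a penalized norm appear in Shang and Cheng (2013), and the Gaussian approximation results are those of Chernozhukov, Chetverikov, and Kato (CCK, 2015, 2017).

Section 2 defines the estimator. Section 3 gives its asymptotic distribution, Section 4 the bands, and Section 5 the example and the counterexample. Regularity conditions and proofs are in the Appendix.

## 2. Ill-Posedness and the Q-TiR Estimator

The level $\tau$ ranges over $\mathcal T\subset(0,1)$, either one point or a compact interval. We use only (1.1) for $\tau\in\mathcal T$, and we usually suppress $\tau$. The distribution of the data is fixed as $T\to\infty$.

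Let $H$ be an infinite-dimensional Hilbert space of functions on $[0,1]$ that contains the constants and embeds continuously in a Hölder space $C^\beta$, $0<\beta\le1$. Sobolev spaces of order $l>1/2$ qualify, including all those in GS. The parameter set $\Theta\subset H$ is weakly closed. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, and

$$\langle g,g'\rangle_Z=E[1_{\mathcal Z}(Z)g(Z)g'(Z)],\qquad \langle g,g'\rangle_T=\frac1T\sum_{t:Z_t\in\mathcal Z}g(Z_t)g'(Z_t).$$

With $f(x,y|z)$ the conditional density of $(X,Y)$, the moment function and its derivative at $\varphi_0$ are

$$F(\varphi)(z)=\int_0^1\!\int_{-\infty}^{\varphi(x)}f(x,y|z)\,dy\,dx-\tau,\qquad Au(z)=\int_0^1f(x,\varphi_0(x)|z)u(x)\,dx.$$

We regard $A$ as an operator on $H$. Its adjoints for $\langle\cdot,\cdot\rangle_Z$ and $\langle\cdot,\cdot\rangle_T$ are $A^*$ and $A_T^*$.

**Assumption 1.** *For each $\tau$, the function $\varphi_0$ is interior to $\Theta$ in $H$ and is the only zero of $F$ in $\Theta$. The map $\tau\mapsto\varphi_0$ is Lipschitz into $H$.*

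**Assumption 2.** *For each $\tau$, the operator $A$ is injective on $H$.*

**Assumption 3.** *$\varphi_0=A^*w$ with $\sup_\tau\|w\|_Z<\infty$.*

Let $(\nu_j,\phi_j)$ be the eigensystem of $A^*A$, with $\|\phi_j\|_H=1$. The source condition with exponent $\delta$ reads $\sum_j\nu_j^{-2\delta}\langle\varphi_0,\phi_j\rangle_H^2<\infty$, and Assumption 3 is the case $\delta=1/2$. Under severe ill-posedness it remains a strong smoothness requirement.

We measure the ill-posedness relative to the penalty by

$$\omega(\mu):=\sup_\tau\sup_{u\ne0}\frac{\|u\|^2}{\mu^{-1}\|Au\|_Z^2+\|u\|_H^2}. \tag{2.1}$$

This function is nondecreasing, and Assumptions 1 and 2 imply $\omega(\mu)\to0$ as $\mu\to0$. Otherwise there would be $\tau_n\to\tau$ and a bounded sequence $u_n$ in $H$ with $\|u_n\|=1$ and $A_{\tau_n}u_n\to0$. A subsequence would converge, weakly in $H$ and uniformly, to a nonzero element of the kernel of $A_\tau$.

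Assumption 4(iii) of GS requires $\omega(\mu)=O(\mu^{1-a})$ with $a<1/2$. Our results at typical points impose no rate on $\omega$.

For a bandwidth $h$ and the kernels of Assumption A.2, put

$$W_s(z)=\frac{K_h(Z_s-z)}{\sum_tK_h(Z_t-z)},\qquad \hat f(x,y|z)=\sum_{s=1}^TW_s(z)K_h^X(x,X_s)K_h(Y_s-y).$$

Let $\hat F$ be $F$ with $\hat f$ in place of $f$. Apart from normalizing constants, the estimator of GS is

$$\hat\varphi\in\arg\min_{\varphi\in\Theta}\ \|\hat F(\varphi)\|_T^2+\lambda\|\varphi\|_H^2, \tag{2.2}$$

where $\lambda=\lambda_T$ is deterministic. The criterion is coercive and weakly lower semicontinuous, so a minimizer exists.

## 3. Asymptotic Distribution

### 3.1. The Linear Approximation

Define $S=(A^*A+\lambda)^{-1}$, $\zeta=\hat F(\varphi_0)$, and

$$\mathcal B=-\lambda S\varphi_0,\qquad \mathcal N=-SA_T^*\zeta,\qquad \|u\|_\lambda^2=\|Au\|_Z^2+\lambda\|u\|_H^2 .$$

Thus $\mathcal B$ is the regularization bias and $\mathcal N$ is the linear stochastic term. For a nonzero functional $L=\langle k_L,\cdot\rangle_H$, put $g_L=ASk_L$ and

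$$\sigma^2(L)=\|g_L\|_Z^2=\sum_j\frac{\nu_jL(\phi_j)^2}{(\lambda+\nu_j)^2},\qquad s^2(L)=\|Sk_L\|_\lambda^2=\sum_j\frac{L(\phi_j)^2}{\lambda+\nu_j}.$$

Then $|L(u)|\le s(L)\|u\|_\lambda$, and $\Xi(L):=s(L)/\sigma(L)\ge1$. For evaluation at $x$ we write $x$ in place of $L$.

Let $V_T=T^{-1}\int\sigma^2(x)\,dx$. As in GS, a sequence of points $x_T$ is *typical* if $TV_T=O(\sigma^2(x_T))$.

### 3.2. Controlling the Nonlinearity

Let $\ell_T=1$ if $\mathcal T$ is one point and $\ell_T=\log T$ otherwise. Define

$$a_T=\sqrt{\frac{\log T}{Th^{d+1}}},\qquad \kappa_T=\sqrt{\frac T\lambda}\,a_T(a_T+\lambda),\qquad \omega_T=\omega(\kappa_T^2),\qquad \rho_T=\lambda+\sqrt{\frac{\ell_T}T},$$

$$M_T=\sup_\tau(\ell_TV_T+\|\mathcal B\|^2),\qquad r_T=\kappa_T+\sqrt T\,M_T+\rho_T\sqrt{T\omega_TM_T/\lambda}.$$

The three terms of $r_T$ come from estimating the operator, from the quadratic Taylor remainder, and from the interaction of that remainder with the residual. We use the condition

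$$r_T\to0,\qquad \rho_T\omega_T/\lambda\to0. \tag{3.1}$$

**Proposition 1.** *Under Assumptions 1–3, A.1, A.2 and (3.1),*

$$\sup_{\tau\in\mathcal T}\|\hat\varphi-\varphi_0-\mathcal B-\mathcal N\|_\lambda=O_p(r_T/\sqrt T).$$

The proof does not use the nonlinear first-order condition. It compares the value of the criterion at $\hat\varphi$ with its value at $\varphi_0+\mathcal B+\mathcal N$, so other stationary points play no role.

### 3.3. Asymptotic Normality

**Proposition 2.** *Fix $\tau$, and let Assumptions 1–3, A.1 and A.2 hold.*

*(a) If (3.1) holds and the functionals $L_T$ satisfy $r_T\Xi(L_T)\to0$, then*

$$\frac{\sqrt T\,L_T(\hat\varphi-\varphi_0-\mathcal B)}{\sqrt{\tau(1-\tau)}\,\sigma(L_T)}\xrightarrow{d}N(0,1). \tag{3.2}$$

*(b) Suppose $\liminf\lambda\sqrt T>0$ and $\|\mathcal B\|^2=O(V_T)$. Then the hypotheses of (a) hold for evaluation at any typical points $x_T$ with*

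$$\kappa_T\,\Xi(x_T)\to0. \tag{3.3}$$

*(c) Suppose $\lambda\asymp T^{-1/2}$. At typical points satisfying (3.3), the hypotheses of (b) hold, and in addition to (3.2),*

$$\frac{\sqrt T\,(\hat\varphi(x_T)-\varphi_0(x_T))}{\sqrt{\tau(1-\tau)}\,\sigma(x_T)}\xrightarrow{d}N(0,1).$$

Condition (3.3) is a lower bound on the variance. Let $h\asymp T^{-\eta}$, and let $m$ be the smoothness of the density. In (c) we have $\kappa_T\asymp T^{(d+1)\eta-1/4}\log T$. If $m>2(d+1)$, we may take $1/(2m)<\eta<1/(4(d+1))$, and (3.3) then holds whenever $\Xi(x_T)=T^{o(1)}$.

Section 5 checks this in a severely ill-posed design. In the mildly ill-posed case $\lambda s^2(x)\asymp\lambda^p$ with $p>0$, the ratio $\Xi(x)$ is bounded. Indeed, $\lambda s^2(x)$ is concave in $\lambda$, has derivative $\sigma^2(x)$, and at least doubles when $\lambda$ is multiplied by a large constant.

**Remark 1.** The hypotheses of Proposition 3 in GS imply those of (b). GS take $\lambda\asymp T^{-\gamma}$ with

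$$2\gamma<\min\{1-\eta(d+1),\,m\eta\},\qquad \eta<\frac1{2(d+2)},\qquad \lambda^{2\delta}=O(V_T),\qquad \tfrac12<\delta\le1.$$

Hence $\lambda\sqrt T\to\infty$ and $\|\mathcal B\|^2=O(\lambda^{2\delta})=O(V_T)$. Since $V_T=O(1/(T\lambda))$, we get $\gamma\ge1/3$. This gives $m\eta>2/3$ and $m\ge d+3$, as Assumptions A.1 and A.2 require. At typical points, $\Xi^2=O(1/(T\lambda V_T))=O(1/(T\lambda^3))$. Therefore $\kappa_T\Xi=O(a_T^2/\lambda^2+a_T/\lambda)\to0$.

Their Assumptions 2, 4(ii), 4(iii) and A.5, their condition (c), and their bound $\gamma<1/(2(1+a))$ are not used.

### 3.4. Variance Estimation

Put $\hat Au(z)=\int\hat f(x,\hat\varphi(x)|z)u(x)\,dx$, with adjoint $\hat A_T^*$ for $\langle\cdot,\cdot\rangle_T$. Define

$$\hat g_L=\hat A(\hat A_T^*\hat A+\lambda)^{-1}k_L,\qquad \hat\sigma(L)=\|\hat g_L\|_T.$$

**Proposition 3.** *Under the hypotheses of Proposition 1,*

$$\sup_{\tau,L}\frac{\|\hat g_L-g_L\|_T+|\hat\sigma(L)-\sigma(L)|}{s(L)}=O_p(r_T).$$

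*In particular, $\hat\sigma$ may replace $\sigma$ throughout Proposition 2.*

This makes the spectral model in Assumption 5 of GS unnecessary, along with the truncation and extrapolation based on it.

## 4. Uniform Confidence Bands

Define

$$\xi_s(\varphi)=\int_0^1\!\int_{-\infty}^{\varphi(x)}K_h^X(x,X_s)K_h(Y_s-y)\,dy\,dx-\tau,\qquad (\mathcal Kg)_s=\sum_{t:Z_t\in\mathcal Z}W_s(Z_t)g(Z_t).$$

Then $\hat F(\varphi)=\sum_sW_s\xi_s(\varphi)$, and

$$\langle g,\hat F(\varphi)\rangle_T=\frac1T\sum_s(\mathcal Kg)_s\,\xi_s(\varphi). \tag{4.1}$$

Let $I\subset[0,1]\times\mathcal T$, and let $I_T\subset I$ be a $T^{-5/\beta}$-net of $I$ whose size is polynomial in $T$. Draw independent standard normal variables $e_s^*$, independently of the data. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of

$$\max_{(x,\tau)\in I_T}\left|\frac{\sum_se_s^*(\mathcal K\hat g_x)_s\,\xi_s(\hat\varphi)}{\sqrt{T\tau(1-\tau)}\,\hat\sigma(x)}\right|.$$

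**Proposition 4.** *Let the hypotheses of Proposition 1 hold, and put $\Xi_T=\sup_I\Xi(x)$. If $r_T\Xi_T\log^2T\to0$ and $\lambda\sqrt{T\log T}\to0$, then for $\alpha\in(0,1)$,*

$$P\Big[\,|\hat\varphi(x)-\varphi_0(x)|\le\hat c\,\hat\sigma(x)\sqrt{\tau(1-\tau)/T}\ \text{ for all }(x,\tau)\in I\Big]\to1-\alpha.$$

For $\lambda=T^{-1/2}/\log T$, all the rate conditions hold if $\kappa_T$ decays polynomially, $\Xi_T$ grows at most like a power of $\log T$, and $\omega_T$ and $\sup_\tau T\lambda V_T$ decay like a sufficiently high power of $1/\log T$.

## 5. An Example and Sharpness of the Exponents

### 5.1. A Severely Ill-Posed Design

Let $d=1$, and let $Z$ have density $1/2$ on a neighborhood of $[0,1]$. Put $\chi_0=1$, $\chi_j(x)=\sqrt2\cos(\pi jx)$, and

$$\|u\|_H^2=\sum_j(1+\pi^2j^2)^l\langle u,\chi_j\rangle^2,\qquad l>1/2.$$

For $l=1$ this is the usual $H^1$ norm. Take three smooth functions:

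- an even density $q$ that is positive exactly on $(-2,2)$;
- a nonconstant function $\theta$ with values in $[1/2,1]$;
- a function $\Psi$ supported in $[-1,1]$, with $\Psi(v)=v^2$ for $|v|\le1/2$.

For small $c\ge0$, let $(X,V)$ have the conditional density

$$q(v)\Big[1+\theta(v)\sum_{j\ge1}5^{-j}\chi_j(x)\chi_{j+1}(z)\Big]+c\,\chi_1(z)\Psi'(v), \tag{5.1}$$

and let $Y=\psi(X)+V$. Then (1.1) holds at $\tau=1/2$ with $\varphi_0=\psi$. Whatever $\psi$ is, $\phi_j=\chi_j/\|\chi_j\|_H$ and $\nu_j\asymp25^{-j}(1+j)^{-2l}$. We choose

$$\psi=\sum_{j\ge0}(1+j)^{-1}\nu_j^\delta\phi_j,\qquad 0<\delta\le1.$$

This function is smooth and has source exponent $\delta$. Assumption A.1 holds for every $m$.

Let $J\asymp\log(1/\lambda)$ satisfy $\nu_J\asymp\lambda$. The diagonal form of $A$ gives

$$\omega(\lambda)\asymp J^{-2l},\qquad T\lambda V_T\asymp J^{-2l},\qquad \lambda s^2(x)\le CJ^{1-2l},$$

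$$\lambda\sigma^2(x)\ge C^{-1}J^{-2l}\big(\chi_J(x)^2+\chi_{J+1}(x)^2\big).$$

Note that $|\cos\pi Jx|+|\cos\pi(J+1)x|\ge\sin\pi x$. So $x=0$ and the points of any compact $\mathcal X_0\subset(0,1)$ are typical, with $\Xi=O(J^{1/2})$ uniformly. Assumption 4(iii) of GS fails for every finite $l$.

*The case $c=0$.* Here $V$ is independent of $Z$, so the full nonseparable model holds. The bounds above are uniform over any compact interval $\mathcal T$. If $F(\varphi)=0$, then $\int_0^{\varphi(x)-\psi(x)}q\theta$ is constant in $x$, and the moment against $\chi_0$ identifies $\varphi-\psi$ as the $\tau$-quantile of $q$. So Assumption 1 holds with $\Theta=H$.

Take $\delta\ge1/2$, $\lambda=T^{-1/2}/\log T$ and $1/(2m)<\eta<1/8$. Then $r_T=O((\log T)^{2-2l})$ and $\rho_T\omega_T/\lambda=O((\log T)^{3/2-2l})$. With $l=3$, Proposition 4 applies on $\mathcal X_0\times\mathcal T$.

*The case $c>0$.* Take $\tau=1/2$ and $\Theta=\{\varphi\in H:\|\varphi-\psi\|_\infty\le1/2\}$. On $\Theta$,

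$$\langle\chi_1,F(\varphi)\rangle_Z=\tfrac c2\|\varphi-\varphi_0\|^2, \tag{5.2}$$

so Assumption 1 holds. For $\delta\ge1/2$ and the same bandwidths, Proposition 2(c) applies with any $l>1/2$. Yet $\|F(\varphi_0+u)\|_Z/\|Au\|_Z\to\infty$ along $u=2^{-j}\chi_j$. Thus the tangential cone condition fails in every neighborhood of $\varphi_0$.

### 5.2. Failure of Normality

**Proposition 5.** *Take the design with $c>0$ and $l=1$. Let $\lambda=T^{-\gamma}$ with $0<\gamma<1$, and suppose $\gamma>1/2$ or $\delta<1/2$. There is $\eta_0>0$ such that, under Assumption A.2 with $\eta<\eta_0$, the point $x=0$ is typical and satisfies (3.3), but the statistic (3.2) at $x=0$ has no nondegenerate limit along any subsequence.*

Hence neither exponent $1/2$ can be improved in Proposition 2(b) and (c), within the class of models satisfying (1.1) at the given level. In this design the quadratic moment (5.2) carries more information than the linear moments. The mechanism resembles second-order identification in parametric GMM (Dovonon and Renault (2013)).

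## Appendix: Regularity Conditions and Proofs

### A.1. Assumptions

**Assumption A.1.** *The observations $(X_t,Y_t,Z_t)$, $t\le T$, are i.i.d., and $Y$ is bounded. On an open cube $\mathcal Z^+\supset\mathcal Z$, the density $f_Z$ is bounded away from zero. Both $f_Z$ and $f$ have bounded continuous derivatives up to order $m\ge d+3$ on $[0,1]\times\mathbb R\times\mathcal Z^+$.*

**Assumption A.2.**

*(i) $K$ is a Lipschitz kernel of order $m$ supported in $[-1,1]$, and $K_h(v)=\prod_ih^{-1}K(v_i/h)$.*

*(ii) $K_h^X(x,x')$ is bounded by $C/h$, is $C/h^2$-Lipschitz in $x$, vanishes for $|x-x'|>h$, and equals $K_h(x'-x)$ for $x\in[h,1-h]$. Uniformly, $\int_0^1K_h^X(x,x')f(x',y|z)\,dx'=f(x,y|z)+O(h^m)$.*

*(iii) $h\asymp T^{-\eta}$ with $\eta>1/(2m)$.*

The ordinary kernel satisfies (ii) if $f$ extends by zero to a $C^m$ function, as GS assume. Otherwise one uses a boundary kernel of order $m$.

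### A.2. First-Stage Bounds

We drop the subscript $T$ from $a,\kappa,\rho,\ell,r$ and assume $\kappa\to0$. The notation $\lesssim$ hides an $O_p(1)$ factor that is common to all $\tau$, points and functions. Put $a_+=ah^{-1/2}$ and $a_-=ah^{1/2}$. Since $\sqrt Ta\ge\sqrt{\log T}/h$,

$$\frac{\sqrt{\log T}\,(a+\lambda)}{h\sqrt\lambda}\le\kappa. \tag{A.1}$$

Consequently, for large $T$,

$$\sqrt\ell\,a_+\le\kappa\sqrt\lambda,\qquad T^{-1}\le\lambda\le\kappa^2,\qquad a_+^2\le\kappa/\sqrt T.$$

Assumption A.2(iii) gives $h^{m-1}\lesssim a_+$.

Let $\mathcal S$ be the Sobolev space of order $m-1>1+d/2$ on $\mathcal Z$. Partition $\mathcal Z$ into cubes $Q$ of side $b$. Rescaling the Sobolev embedding gives

$$\sum_Qb^d\sup_Q(|g|+b|\nabla g|)^2\le C\big(\|g\|_Z^2+b^{2(m-1)}\|g\|_{\mathcal S}^2\big). \tag{A.2}$$

By Bernstein's inequality, with probability tending to one, the kernel estimator of $f_Z$ is uniformly close to $f_Z$, and each cube of side $h$ near $\mathcal Z$ contains at most $CTh^d$ observations. We work on this event, which depends only on $\mathbf Z=(Z_1,\dots,Z_T)$. On it, $|W_s(z)|\le C(Th^d)^{-1}1\{|Z_s-z|_\infty\le h\}$ for $z\in\mathcal Z$. Cauchy–Schwarz then gives

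$$\frac1T\sum_s(\mathcal Kg)_s^2\le C\|g\|_T^2,\qquad \max_s|(\mathcal Kg)_s|\le Ch^{-d/2}\|g\|_T. \tag{A.3}$$

The variables $\xi_s=\xi_s(\varphi_0)$ are bounded and are independent given $\mathbf Z$. For $Z_s$ within $h$ of $\mathcal Z$,

$$E[\xi_s|\mathbf Z]=O(h^m),\qquad \mathrm{Var}[\xi_s|\mathbf Z]=\tau(1-\tau)+O(h^\beta). \tag{A.4}$$

For the mean, the smoothing bias is $O(h^m)$, and $F(\varphi_0)$ is a $C^m$ function vanishing on $\mathcal Z$. For the variance, $\xi_s=1\{Y_s\le\varphi_0(X_s)\}-\tau$ unless $X_s\notin[2h,1-2h]$ or $|Y_s-\varphi_0(X_s)|\le Ch^\beta$.

Call a family indexed by $\tau$ *regular* if its size and its Lipschitz constant are bounded by a power of $T$. Functions are measured here in the supremum norm. The families $A$, $S$, $\mathcal B$, $\xi_s$ and their products are regular.

**Lemma A.1.**

*(a) $|\hat f-f|\lesssim a_+$ for $z\in\mathcal Z$, and $\|\zeta\|_T\lesssim a_-$.*

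*(b) For all $g,g'\in\mathcal S$,*

$$|\langle g,g'\rangle_T-\langle g,g'\rangle_Z|\lesssim a_-(\|g\|_Z+a_+\|g\|_{\mathcal S})\|g'\|_{\mathcal S},\qquad \big|\|g\|_T-\|g\|_Z\big|\lesssim a_+\|g\|_{\mathcal S}.$$

*(c) Let $\mathcal U$ be a given regular, $\mathbf Z$-measurable family of linear maps from the space with norm $\|\cdot\|_T$ into a Hilbert space. Then $\|\mathcal U\zeta\|\lesssim\|\mathcal U\|_{HS}\sqrt{\ell/T}+T^{-2}$, where $HS$ denotes the Hilbert–Schmidt norm.*

*(d) For a given regular deterministic family $g$, $\ \sup_{x,y}|\langle g,(\hat f-f)(x,y|\cdot)\rangle_T|\lesssim a\|g\|_T+T^{-2}$.*

*Proof.* In (a), (c) and (d), we apply exponential bounds on a polynomially fine net in $(x,y,z,\tau)$. Regularity extends them off the net with error $T^{-2}$.

(a) and (d). Let $\bar f=E[\hat f|\mathbf Z]=\sum_sW_s(z)f(x,y|Z_s)+O(h^m)$. Bernstein's inequality for the numerator and the denominator gives $|\bar f-f|\lesssim a_-$.

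Given $\mathbf Z$, the variance of $\hat f-\bar f$ and the size of its summands are both $O(1/(Th^{d+2}))$. Hence $|\hat f-\bar f|\lesssim a_+$. Hoeffding's inequality and (A.4) give $|\zeta|\lesssim a_-$.

Finally, $\langle g,\hat f-\bar f\rangle_T$ is the centered version of $T^{-1}\sum_s(\mathcal Kg)_sK_h^X(x,X_s)K_h(Y_s-y)$. By (A.3), its conditional variance is $O(\|g\|_T^2/(Th^2))$ and its summands are $O(\|g\|_T/(Th^{2+d/2}))$. Bernstein's inequality gives the bound $\|g\|_T\sqrt{\log T/(Th^2)}\,(1+a_+)\lesssim a\|g\|_T$.

(b) Let $\Sigma$ and $\hat\Sigma$ be the operators on $\mathcal S$ that represent the two scalar products, and put $\mu=h^{2(m-1)}$. Let $\epsilon_z\in\mathcal S$ represent evaluation at $z$. By (A.2), $\|\epsilon_z\|_{\mathcal S}\le C$ and $\|(\Sigma+\mu)^{-1/2}\epsilon_z\|_{\mathcal S}^2\le Ch^{-d}$. Independence gives

$$E\|(\Sigma+\mu)^{-1/2}(\hat\Sigma-\Sigma)\|_{HS}^2\le C/(Th^d).$$

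This proves the first bound. For the second, take $g'=g$. If $\|g\|_Z\ge a_+\|g\|_{\mathcal S}$, divide by $\|g\|_Z$. Otherwise, take square roots.

(c) The conditional mean of $\zeta$ contributes $O(\|\mathcal U\|_{HS}h^m)$. The centered part is $T^{-1}\sum_su_s(\xi_s-E[\xi_s|\mathbf Z])$, where $T^{-1}\sum_s\|u_s\|^2\le C\|\mathcal U\|_{HS}^2$ by (A.3). Its norm has conditional mean at most $C\|\mathcal U\|_{HS}/\sqrt T$. By the bounded differences inequality, it has sub-Gaussian deviations on the same scale. If $\mathcal T$ is one point, no net is needed and no logarithm appears. ∎

We have $\|Au\|_{\mathcal S}\le C\|u\|\le C\|u\|_\lambda/\sqrt\lambda$. Part (b) therefore gives

$$|\langle Au,Av\rangle_T-\langle Au,Av\rangle_Z|\lesssim a_-\|u\|_\lambda\|v\|_H,\qquad \big|\|Au\|_T-\|Au\|_Z\big|\lesssim a_+\|u\|\lesssim\kappa\|u\|_\lambda. \tag{A.5}$$

### A.3. Proof of Proposition 1

Decompose

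$$\hat F(\varphi_0+u)=\zeta+Au+R(u)+P(u),$$

where $R(u)=F(\varphi_0+u)-Au$ and $P(u)=\int_0^1\int_{\varphi_0(x)}^{\varphi_0(x)+u(x)}(\hat f-f)\,dy\,dx$. The $z$-derivatives of $f$ up to order $m-1$ are Lipschitz in $y$. Together with Lemma A.1(a), this gives

$$\|R(u)-R(v)\|_{\mathcal S}\le C(\|u\|+\|v\|)\|u-v\|,\qquad \|P(u)-P(v)\|_\infty\lesssim a_+\|u-v\|. \tag{A.6}$$

*Step 1—Localization.* Let $\Delta=\hat\varphi-\varphi_0$ and $F=F(\hat\varphi)$. We compare the criterion at $\hat\varphi$ and at $\varphi_0$, and use Lemma A.1(a) and (b) with $\|F\|_{\mathcal S}\le C$:

$$\|\hat F(\hat\varphi)\|_T^2+\lambda\|\Delta\|_H^2\le\|\zeta\|_T^2-2\lambda\langle\varphi_0,\Delta\rangle_H,\qquad \|F\|_Z\le\|\hat F(\hat\varphi)\|_T+O_p(a_+). \tag{A.7}$$

Thus $\|\Delta\|_H\lesssim1$ and $\|F\|_Z=o_p(1)$. Assumption 1 and the compact embedding of $H$ in $C[0,1]$ give $\sup_\tau\|\Delta\|=o_p(1)$.

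By Assumption 3, $\langle\varphi_0,\Delta\rangle_H=\langle w,F-R(\Delta)\rangle_Z$. So, for a deterministic $C_1$,

$$\tfrac12\|F\|_Z^2+\lambda\|\Delta\|_H^2\le O_p(a_+^2)+C_1\lambda(\|F\|_Z+\|\Delta\|^2).$$

Fix $\mu$ with $\omega(\mu)\le1/(4C_1)$. Insert $\|A\Delta\|_Z\le\|F\|_Z+C\|\Delta\|^2$ into (2.1), and absorb $\|\Delta\|^4$ by consistency. With probability tending to one,

$$\|\Delta\|^2\le2\omega(\mu)\|\Delta\|_H^2+C_\mu\|F\|_Z^2.$$

The last two displays give $\lambda\|\Delta\|_H^2\lesssim a_+^2+\lambda^2$. By (A.1), $\|\Delta\|_H\lesssim\kappa$.

*Step 2—The linear term.* Put $\Delta^\circ=\mathcal B+\mathcal N$ and $t=\|\Delta^\circ\|$. We have

$$\|\mathcal B\|_\lambda^2=\lambda^2\langle w,ASA^*w\rangle_Z\le C\lambda^2,\qquad \|\mathcal N\|_\lambda^2=-\langle\zeta,A\mathcal N\rangle_T\lesssim a_-\|\mathcal N\|_\lambda.$$

Hence $\|\Delta^\circ\|_\lambda\lesssim a_-+\lambda$ and $\|\Delta^\circ\|_H\lesssim\kappa$. In particular, $\varphi_0+\Delta^\circ\in\Theta$ for all $\tau$, with probability tending to one.

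Next, $\mathcal N(x)=-\langle g_x,\zeta\rangle_T$. Since $\lambda\le\kappa^2$, definition (2.1) gives

$$\|u\|\le\sqrt{\omega_T/\lambda}\,\|u\|_\lambda,\qquad u\in H. \tag{A.8}$$

Combining (A.5), (A.8) and $s^2(x)\le C/\lambda$ yields $\|g_x\|_T\lesssim\sigma(x)+a_+\sqrt{\omega_T}/\lambda$. The map $\zeta\mapsto\mathcal N\in L^2[0,1]$ has squared Hilbert–Schmidt norm $\int\|g_x\|_T^2dx$. Also, $TV_T$ is bounded below because it increases as $\lambda$ decreases. Lemma A.1(c) therefore gives $t^2\lesssim M_T+\kappa^2\omega_T/(T\lambda)$. Using $\rho\omega_T/\lambda\to0$ and $\rho\ge T^{-1/2}$, we obtain

$$t^2+\rho t\sqrt{\omega_T/\lambda}\lesssim r/\sqrt T. \tag{A.9}$$

*Step 3—The linear residual.* Let $e=\zeta+A\Delta^\circ=e_1+A\mathcal B$, where $e_1=(I-ASA_T^*)\zeta$. By (A.5), $I-ASA_T^*$ has norm $\lesssim1$. So $\|e_1\|_T\lesssim a_-$, and also $\|A\mathcal B\|_T\lesssim\lambda$.

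The restriction of $\mathcal S$ to the sample points has bounded Hilbert–Schmidt norm. Apply Lemma A.1(c) to its adjoint composed with $I-ASA_T^*$, and add the contribution of $A\mathcal B$. This gives

$$|\langle e,g\rangle_T|\lesssim\rho\|g\|_{\mathcal S}\quad\text{for all }g\in\mathcal S. \tag{A.10}$$

Now use Lemma A.1(a) for $e_1$ and Lemma A.1(d) for $A\mathcal B$. Since $a_-a_+=a^2$,

$$|\langle e,P(u)-P(v)\rangle_T|\lesssim a(a+\lambda)\|u-v\|. \tag{A.11}$$

Finally, $(A^*A+\lambda)\Delta^\circ=-\lambda\varphi_0-A_T^*\zeta$. Therefore

$$G(u):=\langle e,Au\rangle_T+\lambda\langle\varphi_0+\Delta^\circ,u\rangle_H=\langle A\Delta^\circ,Au\rangle_T-\langle A\Delta^\circ,Au\rangle_Z,$$

and (A.5) gives $|G(u)|\lesssim a(a+\lambda)\|u\|_H$.

*Step 4—Comparing criterion values.* Put $u=\Delta-\Delta^\circ$ and $y=\|u\|$. Define

$$D=R(\Delta)-R(\Delta^\circ)+P(\Delta)-P(\Delta^\circ),\qquad \mathcal E^2=\|Au+D\|_T^2+\lambda\|u\|_H^2.$$

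The criterion at $\hat\varphi$ minus the criterion at $\varphi_0+\Delta^\circ$ is nonpositive. It equals

$$\mathcal E^2+2G(u)+2\langle e,D\rangle_T+2\langle R(\Delta^\circ)+P(\Delta^\circ),Au+D\rangle_T .$$

We have $a(a+\lambda)\|u\|_H\le\kappa\mathcal E/\sqrt T$. By (A.6) and (A.1),

$$\|R(\Delta^\circ)+P(\Delta^\circ)\|_T\lesssim t^2+a_+t\lesssim t^2+\kappa/\sqrt T.$$

Together with (A.6), (A.10) and (A.11), these bounds give

$$\mathcal E^2\lesssim(t^2+\kappa/\sqrt T)\,\mathcal E+\rho ty+\rho y^2. \tag{A.12}$$

*Step 5—Absorbing the nonlinearity.* By (A.5), (A.6) and $a_+\|u\|_H\le\kappa\mathcal E$,

$$\|Au\|_Z\lesssim\mathcal E+(t+y)y. \tag{A.13}$$

Steps 1 and 2 give $t+y\lesssim\kappa$. Apply (2.1) with $\mu=\kappa^2\ge\lambda$:

$$y^2\le\omega_T\big(\kappa^{-2}\|Au\|_Z^2+\|u\|_H^2\big)\lesssim\omega_T\mathcal E^2/\lambda+\omega_Ty^2.$$

Since $\omega_T\to0$, we get $y^2\lesssim\omega_T\mathcal E^2/\lambda$. By (3.1), the last term of (A.12) is then $o_p(1)\mathcal E^2$. Absorbing it and using (A.9),

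$$\mathcal E\lesssim t^2+\kappa/\sqrt T+\rho t\sqrt{\omega_T/\lambda}\lesssim r/\sqrt T.$$

In particular $\mathcal E\lesssim\rho$, so $y^2\lesssim(\rho\omega_T/\lambda)\mathcal E\lesssim\mathcal E$. Now (A.13) gives $\|u\|_\lambda\lesssim\mathcal E+t^2+y^2\lesssim r/\sqrt T$. ∎

### A.4. Proof of Proposition 2

The next lemma takes the place of assumptions on the eigenfunctions.

**Lemma A.2.** *Uniformly over any set of pairs $(\tau,L)$ on which $\sup\kappa\Xi(L)\to0$, we have $T^{-1}\sum_s(\mathcal Kg_L)_s^2=\sigma^2(L)(1+o_p(1))$.*

*Proof.* Write $g=g_L$. By (A.5), $\|g\|_T=\sigma(1+o_p(1))$.

Choose $b$ with $1/b$ an integer and $b^{m-1}\asymp\sqrt\lambda/\Xi$. Then $b^{m-1}\|g\|_{\mathcal S}\le C\sigma$ and $(h/b)^{m-1}\le C\kappa\Xi\to0$. For a cube $Q$ of side $b$, let $G_Q$ be the supremum of $|g|+b|\nabla g|$ over $Q$ and its neighbors. By (A.2), $\sum_Qb^dG_Q^2\le C\sigma^2$.

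Suppose $Z_s\in Q$ is farther than $h$ from $\partial\mathcal Z$. Uniform consistency of the kernel estimator of $f_Z$ gives $(\mathcal K1)_s=1+o_p(1)$. Hence

$$|(\mathcal Kg)_s-g(Z_s)|\le(Ch/b+o_p(1))G_Q.$$

There are $O(Tb^d)$ such observations. For the $O(Thb^{d-1})$ observations within $h$ of both $Q$ and $\partial\mathcal Z$, we bound $|(\mathcal Kg)_s-(1_{\mathcal Z}g)(Z_s)|$ by $CG_Q$. For observations farther than $h$ from $\mathcal Z$, this difference is zero. Summing over $Q$ gives

$$T^{-1}\sum_s\big((\mathcal Kg)_s-(1_{\mathcal Z}g)(Z_s)\big)^2=o_p(\sigma^2).\qquad∎$$

*Step 1—Part (a).* By Proposition 1 and (4.1),

$$\sqrt T\,L_T(\hat\varphi-\varphi_0-\mathcal B)=-T^{-1/2}\sum_s(\mathcal Kg_{L_T})_s\xi_s+O_p(r\,\Xi\,\sigma).$$

Condition on $\mathbf Z$. By (A.3), (A.4) and Lemma A.2, the sum has mean $O_p(\sqrt Th^m\sigma)=o_p(\sigma)$ and variance $\tau(1-\tau)\sigma^2(1+o_p(1))$. Its summands are $O_p(\sigma/\sqrt{Th^d})$ uniformly. The Berry–Esseen inequality gives (3.2).

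*Step 2—Part (b).* Condition (3.3) implies $\kappa\to0$, so $\lambda\to0$ and $\omega_T\to0$. Since $\rho=O(\lambda)$, the second part of (3.1) holds.

Put $\varepsilon_T=T\lambda V_T\le\int\langle k_x,\lambda Sk_x\rangle_H\,dx$. By injectivity, $\lambda S\to0$ strongly, so $\varepsilon_T\to0$ by dominated convergence. The hypotheses give $r-\kappa=O(\varepsilon_T+\sqrt{\omega_T\varepsilon_T})$. At typical points, $\Xi=O(\varepsilon_T^{-1/2})$. Therefore

$$r\,\Xi=O\big(\kappa\Xi+\sqrt{\varepsilon_T}+\sqrt{\omega_T}\big)\to0 .$$

*Step 3—Part (c).* We have $\mathcal B(x)=-\lambda\langle g_x,w\rangle_Z$, so

$$|\mathcal B(x)|\le\lambda\|w\|_Z\,\sigma(x). \tag{A.14}$$

This gives $\|\mathcal B\|^2=O(V_T)$, so (b) applies.

We may take $w$ in the closure of the range of $A$. Given $\epsilon>0$, choose $v\in H$ with $\|w-Av\|_Z\le\epsilon$. Since $|\langle g_x,Av\rangle_Z|=|(SA^*Av)(x)|\le C\|v\|_H$,

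$$\sqrt T\,|\mathcal B(x)|/\sigma(x)\le C\big(\epsilon+\|v\|_H/\sigma(x)\big).$$

As GS observe, $\nu_j\le C\|\phi_j\|^2$, so $\int\sigma^2\uparrow\sum_j\|\phi_j\|^2/\nu_j=\infty$. Hence $\sigma(x_T)\to\infty$ at typical points. As $\epsilon$ is arbitrary, the bias is negligible. ∎

### A.5. Proof of Proposition 3

In the notation of Section A.3, (A.9) gives $t\sqrt{\omega_T/\lambda}\lesssim r$. Step 5 gives $y\sqrt{\omega_T/\lambda}\lesssim\omega_T\mathcal E/\lambda\lesssim r$. By Lemma A.1(a) and (A.8), for all $v\in H$,

$$\|(\hat A-A)v\|_T\lesssim(a_++\|\Delta\|)\|v\|\lesssim r\|v\|_\lambda.$$

With (A.5), this yields

$$|\langle\hat Av,\hat Av'\rangle_T-\langle Av,Av'\rangle_Z|\lesssim r\|v\|_\lambda\|v'\|_\lambda .$$

Put $v=Sk_L$ and $\hat v=(\hat A_T^*\hat A+\lambda)^{-1}k_L$. Subtract their defining equations and take the scalar product with $\hat v-v$. We get $\|\hat v-v\|_\lambda\lesssim r\|\hat v\|_\lambda$, and hence $\|\hat v-v\|_\lambda\lesssim r\,s(L)$. Therefore $\|\hat A\hat v-Av\|_T\lesssim r\,s(L)$. Finally, $|\|g_L\|_T-\sigma(L)|\lesssim\kappa\,s(L)$ by (A.5). ∎

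### A.6. Proof of Proposition 4

Let $G$ and $G'$ be centered Gaussian vectors in $\mathbb R^p$ with variances in $[1/2,2]$. Write $d_K$ for the Kolmogorov distance between the laws of the maximum norms. We use three published bounds.

- **(G1)** Let $c_s$ be independent centered vectors with coordinates bounded by $b\ge1$, and let $T^{-1/2}\sum_sc_s$ have the covariance of $G$. Then $d_K(T^{-1/2}\sum_sc_s,G)\le C(b^2\log^7(pT)/T)^{1/6}$ (CCK, 2017, Proposition 2.1).
- **(G2)** $\sup_vP[v\le|G|_\infty\le v+\epsilon]\le C\epsilon\sqrt{\log(2p)}$ (Nazarov's inequality; CCK, 2017, Lemma A.1).
- **(G3)** If the covariances differ entrywise by at most $\epsilon<1$, then $d_K(G,G')\le C\epsilon^{1/3}\log^{2/3}(3p/\epsilon)$ (CCK, 2015, Theorem 2).

*Step 1—Gaussian approximation.* Put

$$c_s(x,\tau)=\frac{(\mathcal Kg_x)_s(\xi_s-E[\xi_s|\mathbf Z])}{\sqrt{\tau(1-\tau)}\,\sigma(x)},\qquad \mathbb X=-T^{-1/2}\sum_sc_s.$$

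Given $\mathbf Z$, let $G$ be Gaussian with the covariance of $\mathbb X$ on $I_T$. By Lemma A.2 and (A.4), its variances tend to one uniformly. By (A.3), $|c_s|\lesssim h^{-d/2}$. Since $Th^{d+2}\to\infty$ and $h$ decays polynomially, (G1) gives $d_K(\mathbb X|_{I_T},G)=o_p(1)$. In particular, $\max_{I_T}|\mathbb X|=O_p(\sqrt{\log T})$.

Because $H$ contains the constants, $s(x)$ is bounded below. So $1/\sigma(x)\le C\Xi_T\le C/\kappa\le C\sqrt T$ on $I$. In the supremum norm, $g_x$ has size $O(T)$ and $\beta$-Hölder constant $O(T^2)$ in $(x,\tau)$. Each $\xi_s$ is $O(T)$-Lipschitz in $\tau$. Hence $\mathbb X$ has Hölder constant $O(T^{9/2})$, and

$$\sup_I|\mathbb X|-\max_{I_T}|\mathbb X|=O_p(T^{-1/2}).$$

By Propositions 1 and 3, (A.4) and (A.14), the studentized estimation error differs from $\mathbb X$, uniformly on $I$, by

$$O_p\big(r\Xi_T\sqrt{\log T}+\lambda\sqrt T+h^m\sqrt T\big)=o_p(1/\sqrt{\log T}).$$

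By (G2), the conditional distribution function of its supremum norm given $\mathbf Z$ is uniformly within $o_p(1)$ of that of $|G|_\infty$.

*Step 2—The bootstrap.* Put $\hat c_s=(\mathcal K\hat g_x)_s\xi_s(\hat\varphi)/(\sqrt{\tau(1-\tau)}\,\hat\sigma(x))$. Section A.3 gives $\|\Delta\|_\lambda\lesssim a_-+\lambda$. So (A.1) implies

$$|\xi_s(\hat\varphi)-\xi_s|\le C\|\Delta\|_\infty/h\lesssim\kappa.$$

Together with (A.3), (A.4) and Proposition 3, this gives $T^{-1}\sum_s(\hat c_s-c_s)^2\lesssim r^2\Xi_T^2$.

By Hoeffding's inequality and (A.3), the empirical second moments of the $c_s$ on $I_T\times I_T$ are within $O_p(a_-)$ of their conditional means. The bootstrap vector is Gaussian given the data, and its covariance is therefore within $O_p(r\Xi_T)$ of that of $G$. Since $r\Xi_T\ge T^{-1/2}$ and $r\Xi_T\log^2T\to0$, (G3) shows that their distance $d_K$ is $o_p(1)$.

For every small $\epsilon>0$, with probability tending to one, $\hat c$ thus lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $|G|_\infty$. These quantiles are $\mathbf Z$-measurable, and the law of $|G|_\infty$ is continuous. Step 1 completes the proof. ∎

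### A.7. Proof of Proposition 5

For small $\eta$, $\kappa$ decays polynomially. Since $\Xi(0)=O(\sqrt{\log T})$, condition (3.3) holds. Lemma A.1, (A.6) and (A.7) do not use Assumption 3, so they remain available. Put

$$p=\lambda^{1/2+\min(\delta,1/2)},\qquad n=p+T^{-1/2},\qquad \epsilon_0=\max\{\gamma-\tfrac12,\ \gamma(\tfrac12-\delta)\}>0.$$

Then $\lambda/n\le T^{-\epsilon_0}$.

*Step 1—An upper bound on the error.* We have

$$\|\mathcal B\|_\lambda^2=\lambda^2\sum_j\frac{\nu_j^{2\delta}}{(1+j)^2(\lambda+\nu_j)}\le Cp^2,\qquad \lambda|\langle\varphi_0,\Delta\rangle_H|\le\|\mathcal B\|_\lambda\|\Delta\|_\lambda.$$

By (5.2), $\|\Delta\|^2\le C\|F\|_Z$, and then (A.6) gives $\|A\Delta\|_Z\le C\|F\|_Z$. So (A.7) yields

$$\|F\|_Z^2+\|\Delta\|_\lambda^2\lesssim a_+^2+p\|\Delta\|_\lambda.$$

Hence $\|\Delta\|^2+\|\Delta\|_\lambda\lesssim a_++p\le nT^{3\eta/2+o(1)}$. In $H^1$ we have $\Delta(0)^2\le C\|\Delta\|\|\Delta\|_H$. Therefore

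$$\Delta(0)^2\lesssim n^{3/2}\lambda^{-1/2}T^{9\eta/4+o(1)}.$$

*Step 2—A lower bound on the linear prediction.* All terms in the eigenfunction expansion of $\mathcal B(0)$ have the same sign. Keeping the term $j=J$ gives $|\mathcal B(0)|\ge\lambda^\delta T^{-o(1)}$. Section 5.1 gives $\sigma(0)\ge\lambda^{-1/2}T^{-o(1)}$. If $\delta>1/2$, then $\gamma>1/2$ and $n\asymp T^{-1/2}$. In every case,

$$D_T:=|\mathcal B(0)|+\sigma(0)/\sqrt T\ge n\lambda^{-1/2}T^{-o(1)}.$$

*Step 3—Conclusion.* Steps 1 and 2 give

$$\Delta(0)^2/D_T^2\lesssim(\lambda/n)^{1/2}T^{9\eta/4+o(1)},$$

which tends to zero if $\eta<2\epsilon_0/9$. The statistic (3.2) therefore equals $-b_T+o_p(1+|b_T|)$, where $b_T=2\sqrt T\,\mathcal B(0)/\sigma(0)$ is deterministic. Every subsequence has a further subsequence along which the statistic either converges in probability to a constant or diverges. ∎
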